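# Ground Truth from Sequential Panels: A Procedure for Making Rater Noise Exactly Uniform

Claude

*Autonomous unpublished manuscript*

When human raters supply the reference labels for an evaluation, some items are harder than others, so the noise in the reference varies from item to item. This can reverse the true ranking of two classifiers. Survey equivalence has been proved to match its ground-truth value only when the noise is uniform. We show that uniform noise can be produced rather than assumed. Suppose that an item's true label is the one a random rater is most likely to give, and that raters are added until a stopping rule is met. For any rule that can reach every tied tally, we give a formula that turns the final tally into an exactly unbiased estimate of the true label, whatever the item's difficulty. For rules that limit the risk of error, the formula also yields a randomized verdict whose error probability is exactly the same on every item. With two labels this is free: any label-symmetric panel with error at most $\delta$ can be replaced by one with error exactly $\delta$ that uses stochastically no more raters on any item. Scores, power curves and survey equivalence against the ground truth can therefore be recovered from human labels alone.

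Key words: survey equivalence, ground truth, human raters, label noise, sequential panels, unbiased estimation

## 1. Introduction

Many labeling tasks have a right answer that individual raters sometimes miss:

- Does this post break the platform's written policy?
- Does this scan show a fracture?
- Is this summary faithful to its source?

Resnick et al. (2021) evaluate a classifier in such tasks by its *survey equivalence*, the number of raters whose combined labels score as well as the classifier does. Both sides are scored against a held-out human reference. A user of this number will want to know whether it would be the same if both were scored against the truth.

Their Theorem 5 shows that it would, for a determinant-based score, provided that all items with the same true label are equally hard. A later version of their paper gives counterexamples for reference panels of every fixed size when difficulty varies (Resnick et al., revised). It concludes that no way of using human labels is theoretically justified when the target is objective accuracy and true labels are unavailable.

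To see the difficulty, suppose that raters are right 95% of the time on half the items and 60% of the time on the rest. Classifier A errs only on easy items and has true accuracy 90%. Classifier B errs only on hard items and has true accuracy 70%. Against one rater, A scores 68.5% and B scores 71.5%. Against a majority of three, B still wins. Errors on hard items are discounted, and the evaluator does not know which items are hard.

Our approach is to let the size of the reference panel depend on the votes. Consider a familiar rule for two labels: keep asking until one label leads by three. If the losing label received $m$ votes, give the winner, coded as $\pm1$, the weight
$$3^{-m}\sum_{i=0}^m\binom{2i}{i}\;=\;1,\ 1,\ 1,\ \tfrac{29}{27},\ \tfrac{11}{9},\ \dots$$
The weighted verdict has expectation exactly equal to the true label, whether raters are right 95%, 60% or 51% of the time. The panel averages at most nine raters on every item.

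These particular weights have infinite variance on hard items. With a more cautious rule the weights are bounded, and they can then be absorbed into a random choice of verdict. The result is an ordinary label whose noise does not depend on the item.

In summary, we:

- show that no panel of bounded size determines ground-truth survey equivalence (Theorem 1);
- give an exactly unbiased label for any number of classes and any terminating rule that can reach every tie, using only the ratings that the rule already collects (Theorem 2);
- show that for binary threshold rules this label has the least possible variance (Theorem 3);
- convert item-dependent noise into exactly uniform noise (Theorem 4);
- prove that the conversion costs no raters and no worst-case accuracy with two labels, and is asymptotically free with more (Theorems 5 and 6);
- remove the uniform noise assumption from the invariance theorem for survey equivalence (Theorem 7).

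### 1.1. Related Work

When label noise depends only on the true class, losses can be corrected exactly (Natarajan et al. 2013) and determinant-based scores preserve rankings (Kong 2020, Xu et al. 2019). Those results assume the noise structure. Our procedure supplies it.

With a fixed number of ratings per item, the fraction of items whose population majority is positive is not identified. Lin et al. (2026) determine the minimax error for estimating it under margin conditions. Lee and Valiant (2021) give order-optimal adaptive algorithms when a known gap separates every item from a tie, including an unbiased estimator of an item's class. They design their own sampling scheme. We assume no gap, allow any number of labels, and take the stopping rule as given.

Unbiased estimation after sequential binomial sampling goes back to Girshick et al. (1946) and Lehmann and Stein (1950). We use their ideas of comparing paths that end at the same tally and of proving uniqueness through an extreme stopping point. Akahira et al. (1992) showed that specially randomized plans can estimate discontinuous functions. McLeish (2011) and Rhee and Glynn (2015) remove bias by randomly truncating a telescoping sum, which requires occasionally sampling further. We also use a telescoping sum, but never observe its later terms.

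A binary panel with uniform noise is a Bernoulli factory for a step function, so its bare existence follows from Keane and O'Brien (1994). One could also feed repeated runs of a sequential test to a fast factory in the style of Nacu and Peres (2005), multiplying the number of raters. To our knowledge, it is new that a single run of a standard test suffices, and that exactness needs no overhead at all.

The stopping rules themselves are well known. Stopping at a fixed lead is the test of Wald (1945). Growing thresholds were studied by Robbins (1970) and are used in crowdsourcing (Abraham et al. 2016). Our risk condition is modeled on election audits (Stark 2008). Building on Waudby-Smith and Ramdas (2020), Jain et al. (2022) give a rule for finding the most likely label that asymptotically attains the lower bound of Shah et al. (2020). This literature bounds the error probability from above. An upper bound does not preserve classifier rankings, because the actual error still varies between items.

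## 2. Model

We use the rating model of Resnick et al. (2021). There is a finite set $\mathcal L$ of $L\ge2$ labels. Each item has a state $s$, a distribution on $\mathcal L$ with full support. Given the item, raters' labels are independent draws from $s$. A *setting* is a joint distribution of states and classifier outputs. The classifier's errors may depend on the state in any way.

We assume that each state has a unique most likely label $g(s)$, and that this is the item's true label. This is the condition under which a very large jury is right. We write $G$ for the true label of a random item and $e_c$ for the unit vector of label $c$. With two labels, called $+$ and $-$, a state is the probability $p$ of a $+$, and $q=1-p$. The tied value $p=1/2$ is used only as a tool for analysis.

A *panel* reads labels one at a time, possibly using private randomness. It stops after $N\ge1$ labels and announces a *verdict*. It *terminates at $s$* if $N<\infty$ almost surely in state $s$. It has *uniform noise $\delta$* if, in every state, it terminates and announces each wrong label with probability exactly $\delta$.

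A fixed cap on $N$ rules out what we want, however the labels are analyzed.

**Theorem 1 (No capped panel suffices).** For all $K$, $M$ and $0<\eta<1/4$, there are two binary settings with the same joint distribution of classifier output and $K$ labels, such that:

1. in the first, the classifier's true accuracy is at least $1-\eta$ and exceeds that of every survey of at most $M$ raters;
2. in the second, its true accuracy is at most $\eta$.

The proof is a standard moment-matching argument. All proofs are in the appendices.

## 3. Corrected Labels: The Procedure

This section defines stopping rules, gives the correction, and then examines it for two labels.

### 3.1. Stopping Rules

The *tally* $X_n$ is the vector of label counts after $n$ ratings. A tally $x$ has size $|x|=\sum_c x_c$. If it has a unique largest count, that label is its *leader* $\ell(x)$. Otherwise it is *tied*, as is the empty tally. The *lead* is the difference between the two largest counts.

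A *stopping rule* is a function $r$ from tallies to $[0,1]$ that vanishes at ties. After the $n$th rating, the rule *signals* with probability $r(X_n)$, and the signal names the current leader. The panel stops at the first signal.

For the analysis, imagine that ratings and signals continue forever. Let $V_n=e_c$ if the most recent signal up to time $n$ named $c$, and $V_n=0$ if there has been none. For a tally $x$ of size $n\ge1$, define
$$u(x)=\Pr[N\ge n\mid X_n=x],\qquad v(x)=\mathbb E[V_{n-1}\mid X_n=x],$$
with $u(0)=1$ and $v(0)=0$. Then $u(x)+\sum_c v_c(x)=1$. Given the tally, all orderings of the labels are equally likely. Hence $u$ and $v$ depend only on the rule, and not on the item's state.

A rule is *open* if $u(x)>0$ at every tied tally. Every rule that requires a lead of at least two is open. To see this, list the votes of a tied tally in rounds, each containing one vote for every label not yet exhausted. The lead never exceeds one.

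### 3.2. Computing the Corrected Label

The *corrected label* at an untied tally with $u(x)>0$ is
$$\psi(x)=\frac{e_{\ell(x)}-v(x)}{u(x)}.\tag{1}$$
Where $u(x)=0$, set $\psi(x)=e_{\ell(x)}$. The coordinates of $\psi$ sum to one. The leader has weight at least one, and the other labels have weight at most zero.

**Algorithm 1: CorrectedLabel$(x,r)$**

1. Set $u(0)\leftarrow1$ and $v(0)\leftarrow0$.
2. For each nonzero tally $y\le x$, in order of size, write $y^b=y-e_b$ and sum over labels with $y_b>0$:
$$u(y)\leftarrow\sum_b\frac{y_b}{|y|}\,(1-r(y^b))\,u(y^b),$$
$$v(y)\leftarrow\sum_b\frac{y_b}{|y|}\Big[(1-r(y^b))\,v(y^b)+r(y^b)\,e_{\ell(y^b)}\Big].$$
3. Return $\psi(x)$ from (1).

The recursions follow by conditioning on the last label. The final term is absent when $y^b$ is tied. The algorithm takes $O(L^2\prod_c(x_c+1))$ arithmetic operations.

**Theorem 2 (The corrected label is unbiased).** Let $r$ be an open rule.

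(a) In every state $s$ at which $r$ terminates, $\psi(X_N)$ is integrable and
$$\mathbb E_s[\psi(X_N)]=e_{g(s)}.$$

(b) Suppose instead that there is a finite pool of $K$ raters with arbitrary fixed labels and untied tally $x$. Consult them in uniformly random order until the rule signals or the pool is exhausted. Then $\mathbb E[\psi(X_{\min(N,K)})]=e_{\ell(x)}$.

Intuitively, $V_n$ eventually settles on the truth, so the truth is the first signal plus all later reversals. We never see those reversals. However, a reversal at tally $x$ and a first signal at tally $x$ involve the same votes in different orders. The ratio of their probabilities is therefore the same for every item. Formula (1) uses that ratio to charge the unseen reversals to the stops that we do see.

Part (b) makes no assumption about how raters form their opinions. It also describes what happens if a rule is cut off after $K$ ratings: the target becomes the plurality of those $K$ raters, even if few of them were consulted.

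### 3.3. Two Labels

With two labels, put $\chi=\psi_+-\psi_-$, which estimates $\operatorname{sign}(2p-1)$. A *threshold rule* signals at time $n$ when the lead is at least $d_n$, for integers $d_n\ge2$ with $d_n=o(n)$. Such a rule is open and terminates at every $p\ne1/2$.

**Theorem 3 (Uniqueness and variance).**

(a) For a threshold rule, $\chi(X_N)$ is the only function of the final tally that is unbiased for $\operatorname{sign}(2p-1)$ at all $p\neq1/2$. Among all unbiased estimators based on the rule's ratings, it has the least variance at every such $p$.

(b) If $d_n=d$ is constant, then $\mathbb E_p[N]\le d^2$. The variance of $\chi(X_N)$ is finite if and only if $|2p-1|>\sin\frac{\pi}{2d}$.

For $d=2$, raters are asked in pairs until a pair agrees. This takes at most four raters on average, and the weight after $m$ split pairs is $\binom{2m}{m}2^{-m}$. For $d=3$ we get the weights in the introduction, and the variance is finite when raters are right more than 75% of the time.

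## 4. Making the Noise Uniform: The Equalized Panel

To obtain bounded weights, we ask that the rule seldom signal on a pool that is in fact tied.

**Definition 1.** For $0<\delta<1/L$, a rule is *$\delta$-limited* if $v_c(x)\le\delta$ for every tied tally $x$ and every label $c$. We write $\theta=1-L\delta$.

It is enough that, on any tied pool read in random order, the chance of ever signaling a given label is at most $\delta$.

**Algorithm 2: EqualizedPanel$(r,\delta)$**

1. Collect ratings until $r$ signals. Let $x$ be the tally.
2. For each label $b\ne\ell(x)$, announce $b$ with probability $\delta-\theta\,v_b(x)/u(x)$.
3. With the remaining probability, announce $\ell(x)$.

The panel sometimes overrules its own leader. It does so most often after quick decisions, which are typical of easy items.

**Theorem 4 (Equalization).** Let $r$ be $\delta$-limited. Then $r$ is open, every coordinate of $\psi$ lies in $[-\delta/\theta,(1-\delta)/\theta]$, and Algorithm 2 is well defined. In every state $s$ at which $r$ terminates, its verdict $Z$ satisfies
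$$\Pr_s[Z=b]=\delta\qquad\text{for every } b\ne g(s).$$
The same holds for every finite pool as in Theorem 2(b), with the pool's leader in place of $g(s)$. Moreover,
$$\operatorname{Var}_s[\psi_b(X_N)]\le\theta^{-2}\Pr_s[\ell(X_N)=b]\qquad\text{for every } b\ne g(s).$$

The last inequality says that removing the bias of the plain verdict multiplies its mean squared error, in each wrong coordinate, by at most $\theta^{-2}$.

For a small example, take the binary rule that signals only at time two, if the first two raters agree. It is $1/4$-limited. In a pool with three $+$ and two $-$ votes, it stops on $++$ with probability $0.3$ and on $--$ with probability $0.1$. Otherwise it exhausts the pool. In these three cases Algorithm 2 announces $-$ with probability $1/4$, $3/4$ and $1/6$. The total is $0.075+0.075+0.1=1/4$, and it is $1/4$ for every other pool with a $+$ majority.

## 5. The Cost of Equalization

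Requiring error exactly $\delta$ in a continuum of states looks far more demanding than requiring error at most $\delta$. Our main result is that, with two labels, it is not.

Call a binary rule *monotone* if its signal probability $r_n(d)$ depends only on the size $n$ and the lead $d$, and is nondecreasing in $d$.

**Theorem 5 (Uniform noise is free).** Let $L=2$.

(a) Take any panel, with size $N$, that terminates and errs with probability at most $\delta<1/2$ at every $p\ne1/2$. There is a monotone $\delta$-limited rule whose size $N^*$ satisfies
$$\Pr_p[N^*>n]\le\tfrac12\big(\Pr_p[N>n]+\Pr_{1-p}[N>n]\big)\qquad\text{for all } p \text{ and } n.$$
Its equalized panel has uniform noise $\delta$.

(b) Take any monotone rule that terminates at every $p\ne1/2$ and has $\Pr_{1/2}[N=\infty]=1-2\delta>0$. That rule is itself $\delta$-limited, and no way of choosing a verdict from its ratings has worst-case error below $\delta$.

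If the panel in (a) treats the two labels symmetrically, the right side is just $\Pr_p[N>n]$. Part (b) says that for monotone rules nothing about data collection has to change. It also gives $\theta$ a meaning: it is the probability that the panel would never reach a decision on a perfectly tied item.

For more labels, we use the rule of Jain et al. (2022). Let
$$B(i,j)=\frac{2^{i+j}\,i!\,j!}{(i+j+1)!}.$$
The rule signals when the leader $c$ satisfies $B(x_c,x_b)\ge1/\delta$ for every $b\ne c$. Let $D(s)$ be the infimum of $\mathrm{KL}(s\|s')$ over states $s'$ with $g(s')\ne g(s)$.

**Theorem 6 (Any number of labels).** For $0<\delta<1/L$, this rule is $\delta$-limited and terminates in every state, so its equalized panel has uniform noise $\delta$. For each state $s$, as $\delta\to0$,
$$\mathbb E_s[N]=(1+o(1))\,\frac{\ln(1/\delta)}{D(s)}.$$
No panel that terminates with total error at most $(L-1)\delta$ in every state has a smaller leading term.

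The two statements about cost are due to Jain et al. (2022) and Shah et al. (2020). What we add is that the same ratings yield exactly uniform noise.

## 6. Survey Equivalence Against the Ground Truth

Let $H$ be the output of a predictor. This may be the classifier, or a fixed combiner applied to $k$ raters who are not on the reference panel. Let $\sigma(H,c)\in[0,1]$ be its score when the true label is $c$. Define the item's *corrected score* as
$$\hat\sigma=\sum_c\psi_c(X_N)\,\sigma(H,c).$$

Recall that the DMI score is the absolute determinant of the joint distribution matrix of prediction and reference label. Survey equivalence is the point at which the linearly interpolated power curve reaches the classifier's score. In (b) and (c) below, agreement and DMI scores mean their limiting values for many items.

**Theorem 7 (Ground-truth scores in every setting).** Consider a set $I$ of independent items from any setting, and a rule that terminates in every state.

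(a) If the rule is open, there are cutoffs $n_{|I|}\to\infty$, depending only on the rule, such that the average of $\hat\sigma\,\mathbf 1\{N\le n_{|I|}\}$ converges in probability to $\mathbb E[\sigma(H,G)]$.

(b) If the rule is $\delta$-limited, the average of $\hat\sigma$ is unbiased for $\mathbb E[\sigma(H,G)]$. It errs by more than $\varepsilon$ with probability at most $2\exp(-|I|\theta^2\varepsilon^2/2)$. Under either the agreement score or the DMI score, and for every combiner, survey equivalence against the equalized verdict equals survey equivalence against the ground truth.

(c) Conversely, suppose that a terminating panel gives equal agreement scores to any two hard classifiers of equal true accuracy, in every setting. Then it has uniform noise.

Taking $\sigma$ to be an indicator recovers each cell of the true confusion matrix, and hence precision, recall and F1. Taking $H$ to be the tuple of $k$ survey labels recovers their joint distribution with the truth, and hence the best combiner for predicting it.

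Together, Theorems 1 and 7(a) show that with two labels, four reference raters per item on average identify these quantities, while no fixed number does. Part (c) shows that uniform noise is necessary for any reference label that can stand in for the truth in comparisons of accuracy.

## 7. Discussion

The procedure has two outputs. The corrected label is better for estimating scores, since it adds no artificial randomness. The equalized verdict is useful when a method expects one ordinary label per item. A dataset of such verdicts has a known noise matrix, so methods designed for class-conditional noise apply to it even though the raters' noise depends on the item. The equalized verdict should not be used to act on individual items, because it deliberately adds errors on easy ones.

Our main assumption is that the most likely label is the true one. If most raters share a misconception, the procedure recovers the misconception. Some such assumption is unavoidable, since ratings cannot distinguish two items with the same state and different truths.

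Items near a tie remain costly. With a fixed lead, the cost appears as variance. With a $\delta$-limited rule, it appears as panel size, which must grow at least in proportion to $(2p-1)^{-2}$. If states have positive density at a tie, the average size of such a panel is infinite. One must then use a finite pool, as in Theorem 2(b), or accept the slower convergence of Theorem 7(a). Any panel with a worst-case error guarantee faces the same cost.

With three or more labels, we have proved that uniform noise is free only to first order as $\delta\to0$. We do not know whether the exact domination in Theorem 5 extends to that case.

## 8. Conclusion

Reference panels of fixed size discount errors on hard items, and no analysis of their labels can undo this in every setting. A sequential panel can undo it exactly, with a correction that depends only on the stopping rule and the final tally. When the rule limits its risk of error, the correction also makes the reference noise uniform. Survey equivalence measured against that reference is the classifier's survey equivalence against the truth.

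## Appendix A: Capped Panels

**Proof of Theorem 1.** For small $\tau>0$, let $f$ be the odd polynomial of degree at most $K$ satisfying
$$\frac\eta2\int_{-1}^1t^jf(t)\,dt=-(1-\eta)\tau^j\qquad\text{for all odd } j\le K.$$
It exists because the Gram matrix of these monomials is invertible, and it tends to zero uniformly as $\tau\to0$. Choose $\tau$ so that $|f|\le1$ on $[-1,1]$ and $M\tau<\eta$.

Let $T=\tau$ with probability $1-\eta$. Otherwise draw $T$ from the density $(1+f)/2$ on $(-1,1)$. The odd moments of $T$ up to order $K$ vanish.

Let the classifier output $h$ be uniform on $\pm1$ and independent of $T$. Put $p=(1+hT)/2$ in the first setting and $p=(1-hT)/2$ in the second. Given $h$, the law of $K$ labels depends only on the first $K$ moments of $p$, so it is the same in both.

The true accuracies are $\Pr[T>0]\ge1-\eta$ and $\Pr[T<0]\le\eta$. Given $T=\tau$, the laws of $k$ labels under the two truths differ by at most $k\tau$ in total variation. A survey of $k\le M$ raters therefore has accuracy at most $\frac12+\frac\eta2+\frac{k\tau}2<\frac12+\eta<1-\eta$. $\blacksquare$

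## Appendix B: Properties of the Corrected Label

We repeatedly use the fact that the leader cannot change without passing through a tie:
$$\text{if } \ell(x)=c \text{ and } x_b>0, \text{ then } x-e_b \text{ is tied or has leader } c.\tag{2}$$

**Lemma 1.** Fix a label $b$, a size $n$ and $\kappa\ge0$. Suppose that $v_b(y)\le\kappa u(y)$ for all tied $y$ with $|y|<n$. Then $v_b(x)\le\kappa u(x)$ for all untied $x$ with $|x|\le n$ and $\ell(x)\ne b$.

*Proof.* Use induction on $|x|$. By (2), each predecessor $y=x-e_a$ is tied or has leader $\ell(x)$. So $v_b(y)\le\kappa u(y)$, by hypothesis or by induction. No signal at $y$ names $b$. The recursions of Algorithm 1 therefore give
$$v_b(x)=\sum_a\frac{x_a}{|x|}(1-r(x-e_a))\,v_b(x-e_a)\le\kappa\,u(x).\qquad\blacksquare$$

**Proof of Theorem 2.** Since the rule is open, the hypothesis of Lemma 1 holds for each $n$ with some finite $\kappa$. Thus, if $x$ is untied and $u(x)=0$, then $v_b(x)=0$ for all $b\ne\ell(x)$, and so $v(x)=e_{\ell(x)}$. It follows that
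$$u(x)\psi(x)=e_{\ell(x)}-v(x)\qquad\text{at every untied } x.\tag{3}$$

For an untied $x$ of size $m$, equation (3) gives
$$\mathbb E[\psi(X_m)\mathbf 1\{N=m\}\mid X_m=x]=r(x)\big(e_{\ell(x)}-v(x)\big)=\mathbb E[V_m-V_{m-1}\mid X_m=x].\tag{4}$$
At a tied $x$ there is no signal, and both conditional expectations are zero. Taking expectations and summing over $m$ yields
$$\mathbb E_s[\psi(X_N)\mathbf 1\{N\le n\}]=\mathbb E_s[V_n].\tag{5}$$

*(a) The right side of (5) tends to $e_{g(s)}$.* Write $g=g(s)$. By Hoeffding's inequality, the probability that $g$ is not the leader at time $n$ is at most $\sum_{b\ne g}\exp(-n(s_g-s_b)^2/2)$. Hence the expected number of tied times is finite, and almost surely $g$ leads at all large times. By (2), $g$ leads at every time after the last tie.

For a tied $y$ of size $m$, let $\alpha(y)$ be the probability of no signal after time $m$, given $X_m=y$. Past and future are independent given the tally, so
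$$0=\Pr_s[N=\infty]\ge\Pr_s[X_m=y]\,u(y)\,\alpha(y).$$
The first two factors are positive, so $\alpha(y)=0$. There are countably many tallies. Almost surely, then, every tied time is followed by a signal, including the last tied time. Hence $V_n\to e_g$, and bounded convergence applies.

*The left side of (5) tends to $\mathbb E_s[\psi(X_N)]$.* It suffices to prove integrability. By (3),
$$u(x)\|\psi(x)\|_1=u(x)+2\sum_{b\ne\ell(x)}v_b(x).$$
Call a signal a *reversal* if it names a different label from the preceding signal. Multiply the last display by $r(x)\Pr_s[X_{|x|}=x]$ and sum over untied $x$ to get
$$\mathbb E_s\|\psi(X_N)\|_1=1+2\,\mathbb E_s[\text{number of reversals}].$$
By (2), a tied time lies between each reversal and the preceding signal. The expectation is therefore finite.

*(b)* Reading the pool in random order is the same as conditioning independent labels on $X_K=x$. Given $X_m$, the history up to time $m$ is independent of $X_K$. So (4), summed over $m<K$, gives
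$$\mathbb E[\psi(X_N)\mathbf 1\{N<K\}\mid X_K=x]=\mathbb E[V_{K-1}\mid X_K=x]=v(x).$$
The event $N\ge K$ contributes $u(x)\psi(x)=e_{\ell(x)}-v(x)$. The sum is $e_{\ell(x)}$. $\blacksquare$

For two labels and $p>1/2$, put $t=2\sqrt{pq}$ and $e^{2\omega}=p/q$. Then $\cosh\omega=1/t$ and $\tanh\omega=2p-1$. A sequence of $n$ labels with lead $d$ has likelihood ratio
$$t^ne^{\pm d\omega}\tag{6}$$
relative to $p=1/2$, where the sign is that of the leader.

**Proof of Theorem 3.** *(a)* Let $\phi$ be the difference of two unbiased functions of the final tally. Let $A(a,b)$ count the label sequences that stop with $a$ votes for $+$ and $b$ for $-$, and consider only tallies with $A>0$.

Suppose that $\phi$ is not identically zero. Among tallies with $\phi\ne0$, choose one of least size $n$, and among those one with greatest lead. By symmetry, assume it is $(a,b)$ with $a>b$.

Every other tally $(a',b')$ with $\phi\ne0$ has $b'>b$. At size $n$ this follows from the choice of lead. At a larger size, $b'\le b$ would imply a lead of at least $a-b\ge d_n$ at time $n$, so the rule would already have stopped. Therefore
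$$0=q^{-b}\,\mathbb E_p[\phi]=\phi(a,b)A(a,b)p^a+q\sum_{(a',b'):\,b'>b}\phi(a',b')A(a',b')\,p^{a'}q^{b'-b-1}.$$

The lead on stopping at time $m$ is at most $d_{m-1}=o(m)$. So there is a constant $C$ with $a'\le C(b'+1)$ at all stopping tallies. For $q\le q_0=\frac13(\frac23)^C$,
$$p^{a'}q^{b'-b-1}\le q_0^{-b-2}q_0^{b'+1}\le q_0^{-b-2}\left(\tfrac23\right)^{a'}\left(\tfrac13\right)^{b'}.$$
The sum is thus bounded in absolute value by $q_0^{-b-2}\,\mathbb E_{2/3}|\phi|<\infty$. Letting $q\to0$ gives $\phi(a,b)=0$, a contradiction.

For any unbiased estimator, its conditional expectation given $X_N$ does not depend on $p$ and is unbiased. It therefore equals $\chi(X_N)$, and Jensen's inequality gives the variance claim.

*(b)* Take $p>1/2$. Wald's identity and (6) give $\mathbb E_p[N]=d\tanh(d\omega)/\tanh\omega\le d^2$.

Let $a_n=\Pr_{1/2}[N=n]$, and write $\chi=\pm w_n$ on stopping at time $n$. By (6), termination and unbiasedness say that $\sum_n a_nt^n=1/\cosh d\omega$ and $\sum_n a_nw_nt^n=1/\sinh d\omega$ for $0<t<1$. Factoring the Chebyshev polynomials in $\cosh\omega=1/t$ gives
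$$\sum_na_nt^n=2^{1-d}t^d\prod_{1\le j\le d/2}\Big(1-t^2\cos^2\tfrac{(2j-1)\pi}{2d}\Big)^{-1},$$
$$\sum_na_nw_nt^n=2^{1-d}t^d(1-t^2)^{-1/2}\prod_{1\le j<d/2}\Big(1-t^2\cos^2\tfrac{j\pi}{d}\Big)^{-1}.$$
Comparing coefficients gives the stated weights for $d=2$ and $d=3$.

Each factor has nonnegative coefficients, and in each product one factor has a strictly smaller radius of convergence than the others. So for $n=d+2m$, up to constants depending on $d$,
$$a_n\asymp\cos^{2m}\tfrac{\pi}{2d},\qquad a_nw_n\asymp(m+1)^{-1/2}.$$
Hence $\mathbb E_p[\chi^2]=\cosh(d\omega)\sum_na_nw_n^2t^n$ is finite exactly when $\sum_m(t/\cos\frac{\pi}{2d})^{2m}/(m+1)$ is. This happens exactly when $t<\cos\frac{\pi}{2d}$, that is, when $2p-1>\sin\frac{\pi}{2d}$. $\blacksquare$

## Appendix C: Analysis of the Equalized Panel

**Proof of Theorem 4.** At a tie $y$, we have $u(y)=1-\sum_cv_c(y)\ge\theta$. So the rule is open and $v_b(y)\le(\delta/\theta)u(y)$. By Lemma 1, $-\delta/\theta\le\psi_b(x)\le0$ whenever $b\ne\ell(x)$. The leader's coordinate is then at most $1+(L-1)\delta/\theta=(1-\delta)/\theta$.

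The vector $\delta\mathbf 1+\theta\psi(x)$ is therefore nonnegative, and it sums to one. It is the distribution from which Algorithm 2 draws. By Theorem 2 its expectation is $\delta\mathbf 1+\theta e_{g(s)}$, and likewise for a finite pool.

Now fix $b\ne g(s)$. Since $\psi_b(X_N)$ has mean zero, its positive and negative parts have the same mean $m_b$. It is positive only when $b$ leads, so $m_b\le\theta^{-1}\Pr_s[\ell(X_N)=b]$. Its second moment is at most $\frac{1-\delta}{\theta}m_b+\frac{\delta}{\theta}m_b=m_b/\theta$. $\blacksquare$

**Lemma 2.** A binary panel with error at most $\delta$ at every $p\ne1/2$ has $\Pr_{1/2}[N>n]\ge1-2\delta$ for all $n$.

*Proof.* The probability of announcing $+$ by time $n$ is a polynomial in $p$. It is at most $\delta$ for $p<1/2$, and hence also at $p=1/2$. The same applies to $-$. $\blacksquare$

**Lemma 3.** For a monotone rule and a tied tally $y$ of size $n$,
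$$u(y)\ge\Pr_{1/2}[N\ge n]\qquad\text{and}\qquad v_+(y)=v_-(y)=\tfrac12(1-u(y)).$$

*Proof.* By symmetry, the second claim holds and $u$ is a function $u_n(d)$ of size and lead. We show by induction on $n$ that $u_n$ is nonincreasing on leads of the parity of $n$.

The function $(1-r_{n-1})u_{n-1}$ is nonincreasing by the induction hypothesis. The value $u_n(d)$ is an average of this function over leads at most $d+1$. The value $u_n(d+2)$ is an average over leads at least $d+1$. So $u_n(d)\ge u_n(d+2)$.

Finally, $\Pr_{1/2}[N\ge n]$ is an average of the values $u_n(d)$, and so is at most $u_n(0)$. $\blacksquare$

**Proof of Theorem 5.** Part (b) follows from Lemma 3, which gives $v_\pm\le\delta$ at ties, and Lemma 2, which gives the lower bound.

For (a), we build a rule that stops at the same rate as the given panel when $p=1/2$, but always stops the largest leads first. The construction is a discrete form of the inverse first-passage problem (Anulova 1980).

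*Step 1: construction.* Work under $p=1/2$. The lead $D_n$ is a Markov chain that moves from $0$ to $1$, and from $d\ge1$ to $d\pm1$ with equal probability. Put
$$\mu_n(d)=\Pr_{1/2}[N>n,\ D_n=d].$$
Its total mass $\beta_n$ is at least $1-2\delta>0$ by Lemma 2.

We construct $r_n$ inductively, for now allowing signals at ties. Let $\nu_n$ be the corresponding measure for the new rule. We maintain that $\nu_n$ has mass $\beta_n$ and that
$$\nu_n[d,\infty)\le\mu_n[d,\infty)\qquad\text{for all } d.\tag{7}$$
At $n=0$ both measures are the unit mass at zero.

Let $\mu'$ and $\nu'$ result from $\mu_{n-1}$ and $\nu_{n-1}$ by one step of the chain. A step from $d$ ends at or below $d+1$, and a step from $d+2$ ends at or above $d+1$. The step therefore preserves stochastic order, and $\nu'[d,\infty)\le\mu'[d,\infty)$ for all $d$.

The given panel obtains $\mu_n$ by removing mass $m=\beta_{n-1}-\beta_n$ from $\mu'$. Let $d^*$ be the largest lead with $\nu'[d^*,\infty)>m$, which exists because $\beta_n>0$. Set $r_n=1$ above $d^*$ and $r_n=0$ below it. Choose $r_n(d^*)\in[0,1)$ so that mass exactly $m$ is removed from $\nu'$. Then
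$$\nu_n[d,\infty)=\big(\nu'[d,\infty)-m\big)_+\le\big(\mu'[d,\infty)-m\big)_+\le\mu_n[d,\infty).$$

*Step 2: removing signals at ties.* Suppose that $r_n(0)=\gamma>0$ for some even $n$. Then $r_n=1$ at every positive lead. Reset $r_n(0)$ to zero, and replace $r_{n-1}$ by $1-(1-\gamma)(1-r_{n-1})$.

This multiplies $\nu_{n-1}$ by $1-\gamma$ and changes no other $\nu_j$. There are no ties at the odd time $n-1$, and the changes for different even $n$ do not interact. We obtain a monotone rule that satisfies (7) for every $n$, and has $\Pr_{1/2}[N^*>n]=\beta_n$ for even $n$.

*Step 3: panel size.* By symmetry take $p\ge1/2$. By (6),
$$\tfrac12\big(\Pr_p[N>n]+\Pr_{1-p}[N>n]\big)=t^n\sum_d\mu_n(d)\cosh(d\omega).$$
The new rule is symmetric, so $\Pr_p[N^*>n]$ is the same expression with $\nu_n$ in place of $\mu_n$. Since $\cosh(d\omega)$ is nonnegative and nondecreasing in $d$, inequality (7) gives the claimed bound. In particular, the new rule terminates at every $p\ne1/2$.

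*Step 4: error.* At a tie $y$ of even size $n$, Lemma 3 gives $u(y)\ge\beta_n\ge1-2\delta$. So $v_\pm(y)\le\delta$, the rule is $\delta$-limited, and Theorem 4 applies. $\blacksquare$

**Proof of Theorem 6.** First take $L=2$. At fixed size, $B$ increases with the lead, and $B(j,j)\le1$. So the rule is monotone. Since
$$B(i,j)=\int_0^1(2p)^i(2(1-p))^j\,dp,$$
the process $B(X_n)$ is a nonnegative martingale of mean one under $p=1/2$. Ville's inequality gives $\Pr_{1/2}[N<\infty]\le\delta$. By Lemma 3, a random ordering of any tied binary pool reaches $B\ge1/\delta$ with probability at most $\delta$.

Now take any $L$, a tied tally $y$ and a label $c$. There is a label $b\ne c$ with $y_b\ge y_c$. A signal for $c$ requires the counts of $c$ and $b$ to enter the set
$$U=\{(i,j):i>j,\ B(i,j)\ge1/\delta\}.$$
This set is closed under increasing $i$, because $B(i+1,j)/B(i,j)=2(i+1)/(i+j+2)\ge1$ for $i\ge j$.

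The votes for $c$ and $b$ appear in uniformly random order. Insert $y_b-y_c$ further votes for $c$, one at a time, at uniformly random positions. The result is a uniformly random ordering of a tied binary pool, and it enters $U$ whenever the original ordering did. Hence the probability of ever signaling $c$ is at most $\delta$, and $v_c(y)\le\delta$.

For termination, put $n=i+j$. The entropy bound on binomial coefficients gives
$$B(i,j)\ge\frac{\exp\big(n\,\mathrm{KL}(i/n\,\|\,1/2)\big)}{n+1}.$$
By the strong law of large numbers, the true label eventually passes all of its comparisons.

The statements about cost are published results, applied with $\alpha=(L-1)\delta$. Any procedure that terminates and has error at most $\alpha$ in every state satisfies $\mathbb E_s[N]\ge\ln(1/(2.4\alpha))/D(s)$ (Shah et al. 2020). For the present rule, the ratio of $\mathbb E_s[N]$ to this bound tends to one as $\alpha\to0$ (Jain et al. 2022, Theorem 3). $\blacksquare$

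## Appendix D: Ground-Truth Scores

**Proof of Theorem 7.** Given the state, $H$ is independent of the panel.

*(a)* By (5), $\hat\sigma\,\mathbf 1\{N\le n\}$ has the same mean as $\sum_c(V_n)_c\,\sigma(H,c)$. We showed that $V_n\to e_G$ almost surely, so this mean tends to $\mathbb E[\sigma(H,G)]$ by bounded convergence.

Let $W_n$ be the largest value of $\|\psi(x)\|_1$ over untied $x$ with $|x|\le n$. The average over items has variance at most $W_n^2/|I|$. Let $n_{|I|}$ grow slowly enough that this bound tends to zero.

*(b)* Unbiasedness follows from Theorem 2. By Theorem 4, $\hat\sigma$ lies in an interval of length $1+2(L-1)\delta/\theta\le2/\theta$. Hoeffding's inequality gives the tail bound.

Also by Theorem 4, $\Pr[Z=c\mid H,G]=\delta+\theta\,\mathbf 1\{G=c\}$. So for every hard predictor,
$$\Pr[H=Z]=\delta+\theta\Pr[H=G].$$
The joint matrix of $(H,Z)$ is that of $(H,G)$ multiplied by $\theta\,\mathrm{Id}+\delta\mathbf 1\mathbf 1^{\top}$. This matrix has determinant $\theta^{L-1}$, so every DMI score is multiplied by $\theta^{L-1}$.

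In both cases, the classifier's score and the whole interpolated power curve undergo the same increasing affine map. This leaves the survey equivalence unchanged.

*(c)* Let $f_c(s)$ be the probability of verdict $c$ in state $s$. Take two equally likely items with states $s,s'$ and true labels $g,g'$, and take wrong labels $b\ne g$ and $b'\ne g'$. The classifiers with outputs $(g,b')$ and $(b,g')$ both have true accuracy $1/2$. Equating their agreement scores gives
$$f_g(s)-f_b(s)=f_{g'}(s')-f_{b'}(s').$$
This difference is therefore a constant $\lambda$, the same for all states and wrong labels. Since verdict probabilities sum to one, each wrong label has probability $(1-\lambda)/L$ in every state. $\blacksquare$

## References

Abraham I, Alonso O, Kandylas V, Patel R, Shelford S, Slivkins A (2016) How many workers to ask? Adaptive exploration for collecting high quality labels. *Proceedings of SIGIR*.

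Akahira M, Takeuchi K, Koike K (1992) Unbiased estimation in sequential binomial sampling. *Reports of Statistical Application Research, JUSE* 39.

Anulova SV (1980) On Markov stopping times with a given distribution for a Wiener process. *Theory of Probability and Its Applications* 25.

Girshick MA, Mosteller F, Savage LJ (1946) Unbiased estimates for certain binomial sampling problems with applications. *Annals of Mathematical Statistics* 17(1):13–23.

Jain SA, Shah R, et al. (2022) PAC mode estimation using PPR martingale confidence sequences. *Proceedings of AISTATS*. arXiv:2109.05047.

Keane MS, O'Brien GL (1994) A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4(2):213–219.

Kong Y (2020) Dominantly truthful multi-task peer prediction with a constant number of tasks. *Proceedings of SODA*, 2398–2411.

Lee JCH, Valiant P (2021) Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *Proceedings of SODA*. arXiv:1904.09228.

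Lehmann EL, Stein C (1950) Completeness in the sequential case. *Annals of Mathematical Statistics* 21(3):376–385.

Lin W, He R, Liang P, Chen J (2026) Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663.

McLeish D (2011) A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17(4):301–315.

Nacu Ş, Peres Y (2005) Fast simulation of new coins from old. *Annals of Applied Probability* 15(1A):93–115.

Natarajan N, Dhillon IS, Ravikumar PK, Tewari A (2013) Learning with noisy labels. *Advances in Neural Information Processing Systems*, 1196–1204.

Resnick P, Kong Y, Schoenebeck G, Weninger T (2021) Survey equivalence: A procedure for measuring classifier accuracy against human labels. arXiv:2106.01254.

Resnick P, Kong Y, Schoenebeck G, Weninger T (revised) Principled evaluation with human labels: One rater at a time and rater equivalence. Later version of arXiv:2106.01254.

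Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5):1026–1043.

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41(5):1397–1409.

Shah D, Choudhury T, Karamchandani N, Gopalan A (2020) Sequential mode estimation with oracle queries. *Proceedings of AAAI*.

Stark PB (2008) Conservative statistical post-election audits. *Annals of Applied Statistics* 2(2):550–581.

Wald A (1945) Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16(2):117–186.

Waudby-Smith I, Ramdas A (2020) Confidence sequences for sampling without replacement. *Advances in Neural Information Processing Systems*.

Xu Y, Cao P, Kong Y, Wang Y (2019) $L_{\mathrm{DMI}}$: A novel information-theoretic loss function for training deep nets robust to label noise. *Advances in Neural Information Processing Systems*.
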